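# Limits of a Halpern extragradient method with geodesic averaging on positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern extragradient method of Ali, Harbau and Alasan averages an extragradient point with the values of $m$ nonexpansive mappings. In a CAT(0) space this average depends on how it is bracketed. For the space of $p\times p$ positive definite matrices, we determine up to a factor $O(\log p)$ how far nonexpansiveness can be relaxed when $m$ and the bracketing are arbitrary. Fix the weight of the extragradient point and the margin in the step size condition. Then the method converges for continuous $\kappa$-demicontractive mappings with $\kappa\le c/(p\log p)$. For every $\kappa\in(2/p,1)$, there are such mappings and a bracketing for which it diverges. For nonexpansive mappings and anchoring weights at most $1/(n+1)$, the worst-case constant in the best-iterate bound on the squared residual is of order $p$, up to the same logarithm. The main tool is a variance inequality for all iterated geodesic means of any number of matrices, whose best constant lies between $p/2$ and $96p(6+\log p)$.

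*2020 Mathematics Subject Classification.* 47H09, 47J25, 47A64, 53C23.

*Key words and phrases.* CAT(0) space, Positive definite matrix, Equilibrium problem, Demicontractive mapping, Variance inequality.

## 1. Introduction

In a geodesic metric space $(X,d)$, write $tx\oplus(1-t)y$ for a point of a geodesic from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$. The space is CAT(0) if
$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y)\tag{1.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. Complete CAT(0) spaces are also called Hadamard spaces.

A basic example is the set $\mathcal P_p$ of real positive definite $p\times p$ matrices, $p\ge2$. Its metric is $d(A,B)=\|\Lambda(A,B)\|_2$, where $\Lambda(A,B)\in\mathbb R^p$ lists the logarithms of the eigenvalues of $A^{-1}B$ in nonincreasing order (see [5]).

Given a closed convex set $C\subset X$ and $f:C\times C\to\mathbb R$, the equilibrium problem asks for a point of
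$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$

**Definition 1.1.** Let $0\le\kappa<1$. A mapping $T:C\to C$ with fixed point set $F(T)\ne\emptyset$ is *$\kappa$-demicontractive* if
$$d^2(Tx,q)\le d^2(x,q)+\kappa\, d^2(x,Tx)\qquad(x\in C,\ q\in F(T)).$$

Every nonexpansive mapping with a fixed point is continuous and $0$-demicontractive.

**Definition 1.2.** Let $a_1,\dots,a_m\in X$, not necessarily distinct, have positive weights $\gamma_1,\dots,\gamma_m$ with sum $1$. A *bracketing* is a rooted binary tree with leaves $1,\dots,m$. Leaf $j$ carries the weight $\gamma_j$ and the point $a_j$. A vertex whose children carry $(\mu,b)$ and $(\mu',b')$ carries the weight $\mu+\mu'$ and the point $\frac{\mu}{\mu+\mu'}b\oplus\frac{\mu'}{\mu+\mu'}b'$. The point at the root is an *iterated mean* of the $a_j$. When $m$ is a power of $2$, the *balanced mean* $M(a_1,\dots,a_m)$ is obtained by repeatedly taking midpoints of consecutive pairs.

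Quoc, Muu and Nguyen [14] studied the extragradient method for equilibrium problems in linear spaces. Khatibzadeh and Mohebbi [11] carried it to Hadamard spaces, and Moharami and Eskandani [12] combined it there with resolvents of monotone operators. For bifunctions $f_1,\dots,f_N$ and mappings $T_1,\dots,T_m$, Ali, Harbau and Alasan [1] considered the scheme
$$\begin{cases}
z_n^i=\operatorname{argmin}_{y\in C}\{f_i(x_n,y)+\frac1{2\lambda_n}d^2(y,x_n)\},\\
y_n^i=\operatorname{argmin}_{y\in C}\{f_i(z_n^i,y)+\frac1{2\lambda_n}d^2(y,x_n)\},\\
\bar y_n=\text{a point among }y_n^1,\dots,y_n^N\text{ farthest from }x_n,\\
w_n=\gamma_{n,0}\bar y_n\oplus\gamma_{n,1}T_1x_n\oplus\dots\oplus\gamma_{n,m}T_mx_n,\\
x_{n+1}=\beta_nu\oplus(1-\beta_n)w_n .
\end{cases}\tag{1.2}$$
Their Theorem 3.2 gives strong convergence to the common solution nearest to $u$ when the $T_j$ are nonexpansive. They specify no bracketing for $w_n$, and we allow any iterated mean with the indicated weights.

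Demicontractive mappings have been handled in CAT(0) spaces by other schemes [7, 8]. It is therefore natural to ask how large $\kappa$ may be in (1.2). The answer depends on the inequality
$$\sum_j\gamma_jd^2(a_j,w)\le K\Big(\sum_j\gamma_jd^2(a_j,z)-d^2(w,z)\Big)\qquad(z\in X).\tag{1.3}$$
For the weighted average in a Hilbert space, this is an identity with $K=1$. In a Hadamard space it holds with $K=1$ when $w$ is the barycenter (Sturm [20]; see [9, 17] for extensions). That result uses the minimizing property of the barycenter, which iterated means lack. Applying (1.1) at each vertex of a bracketing, followed by the Cauchy–Schwarz inequality, gives (1.3) with $K$ equal to the height of the tree. This bound is not uniform in $m$.

Let $K_p$ be the least constant for which (1.3) holds in $\mathcal P_p$ for all $m$, all weights and all iterated means $w$. We prove that
$$\frac p2\le K_p\le 96\,p\,(6+\log p).$$
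We know of no earlier proof that $K_p$ is finite. We deduce that the demicontractivity constant which (1.2) tolerates on $\mathcal P_p$, uniformly in $m$ and the bracketing, lies between $c/(p\log p)$ and $2/p$. Here $c$ depends only on the weight of $\bar y_n$ and the step size margin. In particular, the theorem of [1] extends to no fixed $\kappa>0$ if all Hadamard spaces and all bracketings are allowed. We also show that the factor $p$ appears in the worst-case speed of (1.2) under the original hypotheses of [1].

The negative results use the balanced mean, and we do not claim that every bracketing fails. The factor $\log p$ between our bounds remains open.

## 2. Preliminaries

As in [1], each bifunction $f:C\times C\to\mathbb R$ satisfies the following conditions.

- $A_1$: $f(x,\cdot)$ is convex and lower semicontinuous.
- $A_2$: $f(\cdot,y)$ is upper semicontinuous.
- $A_3$: $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$ for some constants $c_1,c_2>0$.
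- $A_4$: $f(x,y)\ge0$ implies $f(y,x)\le0$.

Closed balls of $\mathcal P_p$ are compact, so $A_2$ agrees there with the $\Delta$-upper semicontinuity assumed in [1]. Conditions $A_3$ and $A_4$ give $f(x,x)=0$.

For symmetric matrices, $\|\cdot\|$ is the Frobenius norm. For $A\in\mathcal P_p$ put $H(A)=\Lambda(I,A)$ and $|A|=d(I,A)=\|H(A)\|_2$. The vector $H(A)$ belongs to the cone
$$\mathcal W=\{g\in\mathbb R^p:g_1\ge\dots\ge g_p\}.$$
Let $d_{(k)}(A,B)$ be the sum of the $k$ largest of the numbers $|\Lambda_i(A,B)|$. Clearly
$$d_{(k)}\le k\,d_{(1)}\le k\,d,\qquad d_{(k)}\le d_{(p)}\le\sqrt p\,d.$$

**Lemma 2.1** (see [2, 4, 5]).

1. *The congruences $A\mapsto GAG^{\mathsf T}$, with $G$ invertible, act transitively on $\mathcal P_p$ and preserve $\Lambda$. If $B,B'$ are commuting symmetric matrices, then $e^{(1-t)B+tB'}$ is the geodesic from $e^B$ to $e^{B'}$, and its length is $\|B-B'\|$.*
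2. *Each $d_{(k)}$ is a metric, and $\|H(A)-H(B)\|_\infty\le d(A,B)$.*
3. *Along geodesics, $H_1+\dots+H_k$ is convex for each $k$ and affine for $k=p$. Consequently $\langle g,H(\cdot)\rangle$ is convex for every $g\in\mathcal W$.*

The next lemma collects standard properties of isotonic regression [15].

**Lemma 2.2.** *The Euclidean projection $\Pi:\mathbb R^p\to\mathcal W$ is nonexpansive for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. If $(\Pi v)_k>(\Pi v)_{k+1}$, then $(\Pi v)_k-(\Pi v)_{k+1}\le v_k-v_{k+1}$.*

*Proof.* The formula $(\Pi v)_i=\min_{a\le i}\max_{b\ge i}\frac{v_a+\dots+v_b}{b-a+1}$ (see [15]) shows that $\Pi$ preserves the coordinatewise order and commutes with adding constants. This gives the $\ell^\infty$ assertion.

The projection also preserves the sum of the coordinates. Hence
$$\sum_i(\Pi v-\Pi v')_i^+\le\sum_i\big(\Pi(v\vee v')-\Pi v'\big)_i=\sum_i(v-v')_i^+,$$
which gives the $\ell^1$ assertion.

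If $(\Pi v)_k>(\Pi v)_{k+1}$, we can slightly lower coordinate $k$, or raise coordinate $k+1$, without leaving $\mathcal W$. Minimality then forces $(\Pi v)_k\le v_k$ and $(\Pi v)_{k+1}\ge v_{k+1}$. □

We shall use the S-divergence studied by Sra [18],
$$S(Z,A)=\log\det\frac{Z+A}2-\frac12\log\det(ZA)=\sum_i\log\cosh\frac{\Lambda_i(Z,A)}2 .$$

**Lemma 2.3.** *For each $Z\in\mathcal P_p$, the function $|\cdot|^2-4S(Z,\cdot)$ is convex. Moreover,*
$$S(Z,A)\ge\frac1{10}\sum_i\min\{\Lambda_i(Z,A)^2,|\Lambda_i(Z,A)|\}.\tag{2.1}$$

*Proof.* By (1.1), it suffices for the first claim to show that $S(Z,\cdot)$ has second derivative at most $1/2$ along unit speed geodesics. By congruence invariance, we may consider the geodesic $e^{tY}$, $\|Y\|=1$, at $t=0$.

The matrix $Q=(Z+I)^{-1}$ has eigenvalues $\mu_i\in(0,1)$. In an eigenbasis of $Q$, the second derivative equals
$$\operatorname{tr}(QY^2)-\operatorname{tr}(QYQY)=\frac12\sum_{i,j}(\mu_i+\mu_j-2\mu_i\mu_j)Y_{ij}^2\le\frac12 .$$

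For (2.1), let $\varphi(t)=\log\cosh(t/2)$. On $(0,\infty)$ the quotient $\varphi(t)/t^2$ decreases and $\varphi(t)/t$ increases, while $\varphi(1)>1/10$. □

The following lemma is the usual extragradient estimate (compare [1, 11]), in the form we need.

**Lemma 2.4.** *Let $f$ satisfy $A_1$–$A_4$, and let $\lambda,\theta>0$ satisfy $\lambda\max\{c_1,c_2\}\le\frac12-\theta$. Let $z,y$ be obtained from $x\in C$ by the first two lines of (1.2). Then, for all $v\in C$,*
$$d^2(y,v)\le d^2(x,v)-2\theta\big(d^2(x,z)+d^2(z,y)\big)+2\lambda f(z,v).\tag{2.2}$$
*Furthermore, $\theta\, d(x,z)\le d(x,y)$, the set $EP(f,C)$ is closed and convex, and*
$$d^2(y,q)\le d^2(x,q)-\theta\, d^2(x,y)\qquad(q\in EP(f,C)).\tag{2.3}$$

*Proof.* Strong convexity of the two minimized functions (see [3]) gives
$$2\lambda\big(f(x,z)-f(x,y)\big)\le d^2(x,y)-d^2(x,z)-d^2(z,y),$$
$$2\lambda\big(f(z,y)-f(z,v)\big)\le d^2(x,v)-d^2(x,y)-d^2(y,v).$$
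Adding these and using $A_3$ yields (2.2). Taking $v=q$ and using $A_4$ gives (2.3).

Taking $v=z$ gives $d^2(z,y)\le(1-2\theta)d^2(x,z)$. Thus $d(z,y)\le(1-\theta)d(x,z)$, and $\theta\, d(x,z)\le d(x,y)$ follows.

The set $\{q\in C:f(v,q)\le0\text{ for all }v\in C\}$ is closed, convex and contains $EP(f,C)$. If $q$ belongs to it, (2.2) with $x=v=q$ gives $z=y=q$. Then (2.2) with arbitrary $v$ gives $f(q,v)\ge0$. So the two sets coincide. □

The fixed point set of a continuous $\kappa$-demicontractive mapping is also closed and convex. Indeed, if $x$ lies between two fixed points, (1.1) with $z=Tx$ gives $d^2(x,Tx)\le\kappa\, d^2(x,Tx)$.

**Lemma 2.5** ([16]). *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Main results

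We consider (1.2) on a nonempty closed convex set $C\subset\mathcal P_p$, with $u,x_1\in C$. The bracketing of $w_n$ may change with $n$. Let $\bar c$ be the largest of the constants in $A_3$ for $f_1,\dots,f_N$. The parameter conditions are those of [1].

- $C1$: $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
- $C2$: $\gamma_{n,j}\in[\sigma,1-\sigma]$ for some $\sigma>0$, and $\sum_{j=0}^m\gamma_{n,j}=1$.
- $C3$: $0<\underline\lambda\le\lambda_n\le\bar\lambda<1/(2\bar c)$.

Put
$$\gamma=\inf_n\gamma_{n,0},\qquad\theta=\tfrac12-\bar\lambda\bar c,\qquad\mathcal F=\bigcap_jF(T_j)\cap\bigcap_iEP(f_i,C).$$

The first lemma bounds the displacement of a chain of matrices through the motion of its eigenvalues. The length of the chain enters only with an exponentially small factor. The idea was suggested by the Pitman transforms of Biane, Bougerol and O'Connell [6], although their results are not used.

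**Lemma 3.1.** *Let $\varepsilon>1$, and let $A_0,\dots,A_L\in\mathcal P_p$ satisfy $d(A_t,A_{t+1})\le1$. Let $g_0,\dots,g_L\in\mathcal W$ satisfy $\|g_t-H(A_t)\|_\infty\le\varepsilon$. Then, for $1\le k\le p$,*
$$d_{(k)}(A_0,A_L)\le4kp\varepsilon+\sum_{t<L}\Big(\|g_{t+1}-g_t\|_1+\sqrt p\,e^{1-\varepsilon}d(A_t,A_{t+1})\Big).$$

*Proof.* We shrink the gaps in the spectrum while keeping the eigenvectors. Let $\xi_i=4\varepsilon(i-\frac{p+1}2)$ and $G_t=\Pi(g_t+\xi)$. Since $\Pi g_t=g_t$, Lemma 2.2 gives
$$\|G_t-H(A_t)\|_\infty\le2p\varepsilon,\qquad\|G_{t+1}-G_t\|_1\le\|g_{t+1}-g_t\|_1.\tag{3.1}$$

Fix $t$ and write $G=G_t$. Let $d(A,A_t)\le1$ and $h=H(A)$, so that $\|h-g_t\|_\infty\le\varepsilon+1$. By Lemma 2.2, every nonzero gap $G_i-G_{i+1}$ is at most
$$h_i-h_{i+1}+2(\varepsilon+1)-4\varepsilon .$$
Summing consecutive gaps, we find for $i<j$ that
$$G_i=G_j\quad\text{or}\quad0<G_i-G_j\le h_i-h_j-2(\varepsilon-1).\tag{3.2}$$
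Write $A=U\operatorname{diag}(e^{h_i})U^{\mathsf T}$ with $U$ orthogonal, and define $A^{[G]}=U\operatorname{diag}(e^{G_i})U^{\mathsf T}$. By (3.2), $h_i=h_j$ implies $G_i=G_j$. Hence $A^{[G]}$ does not depend on the choice of $U$.

Let $A(s)$ be the geodesic from $A_t$ to $A_{t+1}$. It is real analytic. By Rellich's theorem [10, Chapter II, §6], it has an analytic orthogonal diagonalization. We can therefore divide its parameter interval into finitely many closed intervals, on each of which $U(s)$ and the ordered vector $h(s)$ are smooth.

Let $\Omega=U^{\mathsf T}\dot U$, a skew-symmetric matrix. The squared speed $\|A^{-1/2}\dot AA^{-1/2}\|^2$ of $A(s)$ equals
$$\sum_i\dot h_i^2+4\sum_{i\ne j}\Omega_{ij}^2\sinh^2\frac{h_i-h_j}2 .$$
In the same way, the squared speed of $A(s)^{[G]}$ equals $4\sum_{i\ne j}\Omega_{ij}^2\sinh^2\frac{G_i-G_j}2$. Since $\sinh(a-b)\le e^{-b}\sinh a$ for $0\le b\le a$, (3.2) gives
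$$d\big(A_t^{[G_t]},A_{t+1}^{[G_t]}\big)\le e^{1-\varepsilon}d(A_t,A_{t+1}).$$

By (3.1), we also have
$$d_{(p)}\big(A_{t+1}^{[G_t]},A_{t+1}^{[G_{t+1}]}\big)\le\|g_{t+1}-g_t\|_1,\qquad d_{(1)}\big(A_t,A_t^{[G_t]}\big)\le2p\varepsilon .$$
The triangle inequality for $d_{(k)}$ along the chain
$$A_0,\ A_0^{[G_0]},\ A_1^{[G_0]},\ A_1^{[G_1]},\ \dots,\ A_L^{[G_L]},\ A_L$$
finishes the proof. □

Next we view an iterated mean as the starting point of a martingale, in the spirit of Sturm [19].

**Lemma 3.2.** *Let $w$ be an iterated mean of $a_1,\dots,a_m\in\mathcal P_p$ with weights $\gamma_j$. There are an adapted process $(Y_t)_{t\ge0}$ with finitely many values and an almost surely finite stopping time $\zeta$ with the following properties.*

1. *$Y_0=w$, and $Y_t=Y_\zeta$ for $t\ge\zeta$. The law of $Y_\zeta$ is that of the points $a_j$ with weights $\gamma_j$.*
2. *$d(Y_t,Y_{t+1})\le1$ for all $t$, and $d(Y_t,Y_{t+1})\ge\frac12$ if $t+1<\zeta$.*
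3. *$\mathbb E_t\,\phi(Y_{t+1})\ge\phi(Y_t)$ for every convex function $\phi$, which may depend on the history up to time $t$. Here $\mathbb E_t$ is conditional expectation given that history.*

*Proof.* At each internal vertex of the bracketing, parametrize by $[0,1]$ the geodesic between the points of its two children. Choose a finite grid in $[0,1]$ containing $0$, $1$ and the parameter of the vertex's own point. Make it so fine that neighbouring points on the geodesic are at distance at most $1/2$.

Starting at the root, run the nearest-neighbour walk with mean zero increments on this grid until it reaches an endpoint. Each child is reached with probability proportional to its weight. Continue from that child, and stop at a leaf. Every convex function of the position is a bounded submartingale.

Record the initial position. Record a new position whenever the walk reaches a leaf or is at distance at least $1/2$ from the last recorded position. Let $Y_0,\dots,Y_\zeta$ be the recorded positions. Properties 1 and 2 hold by construction. Property 3 follows by optional sampling, conditionally on each of the countably many histories. □

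The third lemma supplies all our lower bounds.

**Lemma 3.3.** *Let $m=2^{p-1}$ and $B=\operatorname{diag}(0,0,1,2,\dots,p-2)$. There are symmetric matrices $B_1,\dots,B_m$ with*
$$\operatorname{tr}B_j=\operatorname{tr}B,\qquad\|B_j\|^2=\|B\|^2+2(p-1)\tag{3.3}$$
*such that, for every $s\ge0$,*
$$M(e^{sB_1},\dots,e^{sB_m})=e^{sB},\qquad d(e^{sB},e^{sB_j})\ge\sqrt{p(p-1)}\,(s-\log2).\tag{3.4}$$

*Proof.* Let $e_1,\dots,e_p$ be the standard basis. Given signs $\omega_1,\dots,\omega_{p-1}\in\{\pm1\}$, put $v_0=e_1$ and $B^{(0)}=B$. For $1\le k\le p-1$ define
$$E_k=v_{k-1}e_{k+1}^{\mathsf T}+e_{k+1}v_{k-1}^{\mathsf T},\qquad B^{(k)}=B^{(k-1)}+\omega_kE_k,\qquad v_k=\frac{v_{k-1}+\omega_ke_{k+1}}{\sqrt2}.$$
Each $v_k$ is a unit vector in the span of $e_1,\dots,e_{k+1}$. We claim that
$$B^{(k)}v_k=kv_k,\qquad B^{(k)}e_i=(i-2)e_i\quad(i\ge k+2).$$
This is clear for $k=0$. If it holds for $k-1$, then $B^{(k-1)}$ acts as the scalar $k-1$ on the plane spanned by $v_{k-1}$ and $e_{k+1}$. The matrix $E_k$ vanishes on the orthogonal complement of this plane, and $\omega_kE_kv_k=v_k$. The claim follows for $k$.

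The same observation shows that $E_k$ commutes with $B^{(k-1)}$, and that
$$\operatorname{tr}E_k=\operatorname{tr}(B^{(k-1)}E_k)=0,\qquad\|E_k\|^2=2.$$
Let $B_1,\dots,B_m$ be the matrices $B^{(p-1)}$, listed in lexicographic order of the signs. Then (3.3) holds. By Lemma 2.1, $e^{sB^{(k-1)}}$ is the midpoint of the two matrices $e^{s(B^{(k-1)}\pm E_k)}$. This proves the first part of (3.4).

Finally, $\langle v_{p-1},e_1\rangle^2=2^{-(p-1)}$, so
$$\langle e^{sB_j}e_1,e_1\rangle\ge(e^s/2)^{p-1},\qquad\langle e^{sB}e_1,e_1\rangle=1.$$
Hence $\Lambda=\Lambda(e^{sB},e^{sB_j})$ satisfies $\Lambda_1\ge(p-1)(s-\log2)$. Its coordinates sum to zero by (3.3), so $\|\Lambda\|_2^2\ge\frac p{p-1}\Lambda_1^2$. □

**Theorem 3.1.** *For every $p\ge2$,*
$$\frac p2\le K_p\le96\,p\,(6+\log p).$$

*Proof.* Apply (1.3) to the points $e^{sB_j}$ with $z=I$. For $s>\log2$, Lemma 3.3 gives
$$p(p-1)(s-\log2)^2\le2K_p(p-1)s^2 .$$
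Letting $s\to\infty$ proves the lower bound.

For the upper bound, we may assume after a congruence that $z=I$. Take the process of Lemma 3.2 and put
$$V=\mathbb E\,d^2(w,Y_\zeta),\qquad D=\mathbb E|Y_\zeta|^2-|w|^2,\qquad\delta_t=\mathbb E_t|Y_{t+1}|^2-|Y_t|^2\ge0 .$$
Then $\mathbb E\sum_t\delta_t=D$, and we must show that $V\le96p(6+\log p)D$.

By Lemma 2.3, $\mathbb E_tS(Z,Y_{t+1})-S(Z,Y_t)\le\delta_t/4$ for every $Z$ known at time $t$. We apply this with $Z=w$ and sum over $t$. We also apply it with $Z=Y_t$ and use (2.1), noting that steps have length at most $1$. The results are
$$\mathbb E\,S(w,Y_\zeta)\le\frac D4,\qquad\mathbb E_t\,d^2(Y_t,Y_{t+1})\le\frac52\,\delta_t.\tag{3.5}$$

Let $\varrho_t=\max_{s\le t}d(w,Y_s)$ and $\varrho=\sup_t\varrho_t$. Since $d(w,Y_t)$ is a nonnegative submartingale, Doob's inequality gives $\mathbb E\varrho^2\le4V$.

Write $\Lambda=\Lambda(w,Y_\zeta)$. With the convention $d_{(0)}=0$, put
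$$\Psi(\tau)=\sum_i(|\Lambda_i|-\tau)^+=\max_{0\le k\le p}\big(d_{(k)}(w,Y_\zeta)-k\tau\big).$$
Then $V=2\,\mathbb E\int_0^\infty\Psi(\tau)\,d\tau$. We set $\tau_0=8p(5+\log p)$ and estimate this integral over three ranges which cover $(0,\infty)$.

**Range 1: $\tau\le\tau_0$.** By (2.1),
$$2\int_0^{\tau_0}\Psi(\tau)\,d\tau\le\sum_i\min\{\Lambda_i^2,2\tau_0|\Lambda_i|\}\le20\tau_0\,S(w,Y_\zeta).$$
By (3.5), this range contributes at most $5\tau_0D$ to $V$.

**Range 2: $\tau\le\varrho/(8\sqrt p)$.** Since $\Psi(\tau)\le\sqrt p\,d(w,Y_\zeta)$, the contribution is at most
$$\tfrac14\,\mathbb E\big[\varrho\,d(w,Y_\zeta)\big]\le\tfrac14\sqrt{4V}\sqrt V=\tfrac12V.$$

**Range 3: $\tau>\tau_0$ and $\varrho<8\sqrt p\,\tau$.** Fix $\tau>\tau_0$, and put
$$\varepsilon=\frac\tau{8p},\qquad\nu=\inf\{t:\varrho_t>\tau/4\},\qquad\chi_t=\mathbf 1\{\tau/4<\varrho_t<8\sqrt p\,\tau\}.$$
The value of $\chi_t$ is known at time $t$. The set $\{t:\chi_t=1\}$ is empty or is an interval beginning at $\nu$.

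From time $\nu$ on, we follow $H(Y_t)$ by a vector which moves only when it must. Such approximations are familiar from variation estimates for martingales [13]. Put $g_\nu=H(Y_\nu)$. For $t\ge\nu$, let $(g_{t+1})_i$ be the point of the interval $[H_i(Y_{t+1})-\varepsilon,H_i(Y_{t+1})+\varepsilon]$ nearest to $(g_t)_i$. This rule is nondecreasing in both $(g_t)_i$ and $H_i(Y_{t+1})$, so $g_t\in\mathcal W$ for all $t\ge\nu$.

Let $\eta_t=\|H(Y_t)-g_t\|_2^2$, so that $\eta_\nu=0$. When a coordinate moves by $a>0$, its error falls from $\varepsilon+a$ to $\varepsilon$. Therefore
$$\eta_{t+1}+2\varepsilon\|g_{t+1}-g_t\|_1\le\|H(Y_{t+1})-g_t\|_2^2=|Y_{t+1}|^2-2\langle g_t,H(Y_{t+1})\rangle+\|g_t\|_2^2 .$$
The function $\langle g_t,H(\cdot)\rangle$ is convex, so the conditional expectation of the right side is at most $\eta_t+\delta_t$. Multiply by $\chi_t$ and sum. The partial sums of $\chi_t(\eta_{t+1}-\eta_t)$ telescope to nonnegative quantities, and we obtain
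$$\mathbb E\sum_t\chi_t\|g_{t+1}-g_t\|_1\le\frac1{2\varepsilon}\,\mathbb E\sum_t\chi_t\delta_t.\tag{3.6}$$

We claim that on the event $\{\varrho<8\sqrt p\,\tau\}$,
$$\Psi(\tau)\le\sum_t\chi_t\Big(\|g_{t+1}-g_t\|_1+2\sqrt p\,e^{1-\varepsilon}d^2(Y_t,Y_{t+1})\Big).\tag{3.7}$$
If $\nu\ge\zeta$, then $d(w,Y_\zeta)\le\tau/4+1\le\tau$ and $\Psi(\tau)=0$.

If $\nu<\zeta$, apply Lemma 3.1 to $Y_\nu,\dots,Y_{\zeta-1}$. Every step of this chain has $\chi_t=1$. Its length is at least $1/2$, and hence at most twice its square. Also $d(w,Y_\nu)\le\tau/4+1$ and $d(Y_{\zeta-1},Y_\zeta)\le1$. So $d_{(k)}(w,Y_\zeta)$ exceeds the right side of (3.7) by at most
$$k\big(\tau/4+2+4p\varepsilon\big)=k\big(3\tau/4+2\big)\le k\tau .$$
This proves (3.7).

Since $\varepsilon\ge5+\log p$, we have
$$10\sqrt p\,\varepsilon e^{1-\varepsilon}\le10e^{-4}\,\frac{5+\log p}{\sqrt p}\le50e^{-4}<1.$$
Thus (3.5), (3.6) and (3.7) give
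$$\mathbb E\big[\Psi(\tau)\mathbf 1\{\varrho<8\sqrt p\,\tau\}\big]\le\Big(\frac1{2\varepsilon}+5\sqrt p\,e^{1-\varepsilon}\Big)\mathbb E\sum_t\chi_t\delta_t\le\frac{8p}\tau\,\mathbb E\sum_t\chi_t\delta_t .$$
As a function of $\tau$, $\chi_t$ is the indicator of the interval $(\varrho_t/(8\sqrt p),\,4\varrho_t)$. Hence $\int\chi_t\,d\tau/\tau\le\log(32\sqrt p)$. By Tonelli's theorem, the third range contributes at most $16p\log(32\sqrt p)\,D$.

Adding the three contributions and subtracting the finite number $V/2$, we conclude that
$$V\le\big(80p(5+\log p)+32p\log(32\sqrt p)\big)D\le96p(6+\log p)D.\qquad\square$$

We return to the algorithm. Put
$$\kappa_*=\frac\gamma{K_p+1/\theta},\qquad r_n=\sum_{j=1}^m\gamma_{n,j}d^2(x_n,T_jx_n).$$

**Theorem 3.2.** *Let $C\subset\mathcal P_p$ be closed and convex, and let $f_1,\dots,f_N$ satisfy $A_1$–$A_4$. Let $T_1,\dots,T_m:C\to C$ be continuous and $\kappa$-demicontractive, with $\mathcal F\ne\emptyset$. Assume $C1$–$C3$ and $\kappa<\kappa_*$. Then, for every choice of bracketings, the sequence (1.2) converges to the point $P_{\mathcal F}u$ of $\mathcal F$ nearest to $u$.*

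*Proof.* Put $t_n=d(x_n,\bar y_n)$ and
$$V_n=\gamma_{n,0}d^2(\bar y_n,w_n)+\sum_{j\ge1}\gamma_{n,j}d^2(T_jx_n,w_n),\qquad\mathcal E_n=\theta\gamma_{n,0}t_n^2+V_n/K_p .$$
The triangle inequality through $\bar y_n$ and $w_n$, followed by the Cauchy–Schwarz inequality, gives
$$\sqrt{r_n}\le t_n+\sqrt{1-\gamma_{n,0}}\;d(\bar y_n,w_n)+\Big(\sum_{j\ge1}\gamma_{n,j}d^2(T_jx_n,w_n)\Big)^{1/2}\le t_n+\sqrt{V_n/\gamma_{n,0}}.$$
A second use of the Cauchy–Schwarz inequality yields
$$\kappa_*r_n\le\mathcal E_n.\tag{3.8}$$

Let $q\in\mathcal F$. By Theorem 3.1, (2.3) and demicontractivity,
$$d^2(w_n,q)\le d^2(x_n,q)+\kappa r_n-\mathcal E_n\le d^2(x_n,q)-(1-\kappa/\kappa_*)\mathcal E_n.\tag{3.9}$$
In particular, $d(w_n,q)\le d(x_n,q)\le\max\{d(u,q),d(x_1,q)\}$ by induction.

The set $\mathcal F$ is closed and convex, so we may take $q=P_{\mathcal F}u$. Put $a_n=d^2(x_n,q)$ and $b_n=d^2(u,q)-(1-\beta_n)d^2(u,w_n)$. From (1.1) and (3.9),
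$$a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n-(1-\beta_n)(1-\kappa/\kappa_*)\mathcal E_n.$$

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Along it $\mathcal E_n\to0$. Therefore $t_n$, $d(x_n,w_n)$ and, by (3.8) and $C2$, every $d(x_n,T_jx_n)$ tend to zero. The choice of $\bar y_n$ and Lemma 2.4 give $d(x_n,y_n^i)\to0$ and $d(x_n,z_n^i)\to0$ for every $i$.

Pass to a further subsequence along which $b_n$ tends to its upper limit and $x_n\to x^*\in C$. Continuity gives $T_jx^*=x^*$ for all $j$. For $v\in C$, (2.2) gives
$$2\lambda_nf_i(z_n^i,v)\ge d^2(y_n^i,v)-d^2(x_n,v)\to0 .$$
By $C3$ and $A_2$, $f_i(x^*,v)\ge0$. Hence $x^*\in\mathcal F$, and
$$\lim b_n=d^2(u,q)-d^2(u,x^*)\le0.$$
Lemma 2.5 shows that $a_n\to0$. □

For the lower bounds we use the following special case of (1.2):
$$\begin{gathered}C=\mathcal P_p,\qquad N=1,\qquad f_1\equiv0,\qquad m=2^{p-1},\\ w_n=\gamma_{n,0}\bar y_n\oplus(1-\gamma_{n,0})M(T_1x_n,\dots,T_mx_n).\end{gathered}\tag{3.10}$$
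Here $\bar y_n=x_n$, and $\gamma_{n,j}=(1-\gamma_{n,0})/m$ for $j\ge1$. Condition $A_3$ holds with any positive constants.

**Theorem 3.3.** *Let $p\ge3$ and $2/p<\kappa<1$. There are continuous $\kappa$-demicontractive mappings $T_1,\dots,T_m$ of $\mathcal P_p$, with $m=2^{p-1}$ and $F(T_j)=\{I\}$, that have the following property. In the setting (3.10), with $u=I$ and any parameters satisfying $C1$–$C3$, we have $d(x_n,I)\to\infty$ for all $x_1$ in a nonempty open set.*

*Proof.* Take $B$ and $B_j$ from Lemma 3.3, and let $a=\|B\|>0$. Choose $\rho>1$ so close to $1$ that
$$\ell:=\rho\sqrt{p(p-1)}-(\rho-1)a>0,\qquad(\rho^2-1)a^2+2\rho^2(p-1)<\kappa\ell^2.\tag{3.11}$$
This is possible because at $\rho=1$ the second inequality says that $\kappa>2/p$.

Put $s(A)=|A|/a$ and $Q_jA=e^{\rho s(A)B_j}$, and consider the open sets
$$O_j=\{A:|Q_jA|^2<|A|^2+\kappa\, d^2(A,Q_jA)\}.$$
Let $\Gamma$ be the ray $\{e^{sB}:s\ge0\}$. If $d(A,\Gamma)\le1$ and $s=s(A)$, then $d(A,e^{sB})\le2$. Lemma 3.3 therefore gives
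$$d(A,Q_jA)\ge\ell s-\sqrt{p(p-1)}\log2-2,$$
$$|Q_jA|^2-|A|^2=\big((\rho^2-1)a^2+2\rho^2(p-1)\big)s^2 .$$
By (3.11), there is $R_0>0$ such that the closed set
$$\Theta=\{A:d(A,\Gamma)\le1,\ |A|\ge R_0\}$$
lies in every $O_j$. Choose continuous functions $\phi_j:\mathcal P_p\to[0,1]$ equal to $1$ on $\Theta$ and to $0$ outside $O_j$. Define
$$T_jA=(Q_jA)^{\phi_j(A)}.$$

These mappings are continuous, and $T_jA=I$ outside $O_j$. In particular $T_jI=I$.

Now let $A\in O_j$, and let $Z$ move at unit speed from $Q_jA$ to $I$. Then $|Z|$ decreases at unit rate, while $(|A|^2+\kappa\, d^2(A,Z))^{1/2}$ is a $1$-Lipschitz function of $Z$. So the strict inequality
$$|Z|^2<|A|^2+\kappa\, d^2(A,Z)$$
persists along the whole segment. It holds at $Z=T_jA$, and it excludes $T_jA=A$. Thus $F(T_j)=\{I\}$ and $T_j$ is $\kappa$-demicontractive.

Suppose $x_n\in\Theta$, and put $s=s(x_n)$. By (3.4),
$$w_n=\gamma_{n,0}x_n\oplus(1-\gamma_{n,0})e^{\rho sB}.$$
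Convexity of $d(\cdot,\Gamma)$ shows that $w_n$ and $x_{n+1}$ are within distance $1$ of $\Gamma$. Replacing $x_n$ by $e^{sB}$ moves $w_n$ by at most $2$. With $\alpha=\sigma(\rho-1)/2$, it follows that $|w_n|\ge(1+2\alpha)|x_n|-2$. If also $|x_n|\ge2/\alpha$, then
$$|x_{n+1}|=(1-\beta_n)|w_n|\ge(1-\beta_n)(1+\alpha)|x_n|.$$

The products $\prod_{k<n}(1-\beta_k)(1+\alpha)$ tend to infinity, so they have a positive infimum $\mu$. If $d(x_1,\Gamma)<1$ and $\mu|x_1|>\max\{R_0,2/\alpha\}$, induction shows that every $x_n$ lies in $\Theta$ and that $|x_n|\to\infty$. □

The factor $p$ is also present under the original hypotheses of [1].

**Theorem 3.4.** *Assume $C1$–$C3$, and let $L\ge1$ be an integer.*

1. *Let $C\subset\mathcal P_p$ be closed and convex, let the $f_i$ satisfy $A_1$–$A_4$, and let the $T_j:C\to C$ be nonexpansive. Suppose that $\beta_n\le1/(n+1)$ and that some $q\in\mathcal F$ satisfies $\max\{d(u,q),d(x_1,q)\}\le R$. Then, for all $m$ and all bracketings,*
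$$\min_{n\le2L}r_n\le\frac{4\big(96p(6+\log p)+1/\theta\big)}\gamma\cdot\frac{R^2}L .$$
2. *Let $L\ge p^2$ and $R\ge10\sqrt{Lp}$. In the setting (3.10), there are nonexpansive mappings with $\mathcal F=\{I\}$, and a point $u=x_1$ with $d(u,I)=R$, such that*
$$d^2(x_n,T_jx_n)\ge\frac{p\,R^2}{44\,L}\qquad(1\le n\le2L,\ 1\le j\le m).$$

*Proof.* (1) We have $a_n=d^2(x_n,q)\le R^2$. From (1.1), (3.8) and (3.9) with $\kappa=0$,
$$a_{n+1}\le a_n+\beta_nR^2-\tfrac12\kappa_*r_n .$$
Summing over $L\le n<2L$ gives $\kappa_*\sum r_n\le4R^2$. Now use Theorem 3.1.

(2) Since $\|B\|^2\le(p-1)^3\le4L(p-1)$, there is $b\ge0$ such that $B'=B+bI$ has norm $a=2\sqrt{L(p-1)}$. Put $B_j'=B_j+bI$. The relations (3.3) and (3.4) remain true for $B'$ and $B_j'$. In particular, all $B_j'$ have norm $a'=\sqrt{a^2+2(p-1)}$.

Define
$$T_jA=\exp\big(|A|\,B_j'/a'\big).$$
Then $d(T_jA,T_jA')=\big||A|-|A'|\big|\le d(A,A')$. The set $F(T_j)$ is the ray from $I$ in the direction $B_j'$. These directions are not all equal, so $\mathcal F=\{I\}$.

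Let $s_1=R/a\ge5$ and $u=x_1=e^{s_1B'}$. Put $\rho=a/a'$, so that $\rho^2=2L/(2L+1)$. By (3.4) and induction, $x_n=e^{s_nB'}$, where
$$s_{n+1}=\beta_ns_1+(1-\beta_n)\big(\gamma_{n,0}+(1-\gamma_{n,0})\rho\big)s_n\in[\rho s_n,s_1].$$
For $n\le2L$, it follows that $s_n\ge\rho^{2L}s_1\ge s_1/\sqrt e>4\log2$.

We also have $a'-a\le(p-1)/a\le\frac14\sqrt{p(p-1)}$. Since $T_jx_n=e^{\rho s_nB_j'}$, (3.4) gives
$$d(x_n,T_jx_n)\ge\sqrt{p(p-1)}\,(s_n-\log2)-s_n(a'-a)\ge\tfrac12\sqrt{p(p-1)}\,s_n .$$
Therefore
$$d^2(x_n,T_jx_n)\ge\frac{p(p-1)R^2}{4e\,a^2}=\frac{pR^2}{16e\,L}\ge\frac{pR^2}{44L}.\qquad\square$$

In a Hilbert space (1.3) holds with $K=1$, so the proof of part 1 gives a bound independent of the dimension. Part 2 shows that no bound of order $R^2/L$ can hold on $\mathcal P_p$ uniformly in $p$ and the bracketing.

Theorems 3.1, 3.2 and 3.3 together locate the threshold.

**Corollary 3.1.** *Fix $p\ge3$, $\gamma\in(0,1)$ and $\theta\in(0,\frac12)$. Consider all data satisfying the hypotheses of Theorem 3.2 other than $\kappa<\kappa_*$, with these values of $\gamma$ and $\theta$ and with any $m$ and any bracketings. Let $\kappa_p$ be the supremum of those $\kappa$ for which (1.2) always converges to $P_{\mathcal F}u$. Then*
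$$\frac\gamma{96p(6+\log p)+1/\theta}\le\kappa_p\le\frac2p .$$

Letting $p$ grow gives the limit on extensions of the theorem in [1].

**Corollary 3.2.** *If arbitrary bracketings are allowed, there is no $\kappa>0$ for which Theorem 3.2 of [1] remains true with "nonexpansive" replaced by "continuous and $\kappa$-demicontractive". This holds even for finite-dimensional Hadamard manifolds, and for any fixed weight $\gamma_{n,0}\equiv\gamma\in(0,1)$.*

## 4. Numerical example

We write out the smallest case of Theorem 3.3, where the iterates have a closed form.

**Example 4.1.** Let $p=3$ and $m=4$. Lemma 3.3 gives $B=\operatorname{diag}(0,0,1)$ and the four matrices
$$B_j=\begin{pmatrix}0&\omega_1&\omega_2/\sqrt2\\ \omega_1&0&\omega_1\omega_2/\sqrt2\\ \omega_2/\sqrt2&\omega_1\omega_2/\sqrt2&1\end{pmatrix},\qquad\omega_1,\omega_2\in\{\pm1\}.$$
Each has eigenvalues $2,0,-1$.

Take $\kappa=0.8$ and $\rho=1.1$. If $d(A,\Gamma)\le1$ and $s=|A|\ge50$, then
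$$|Q_jA|^2-|A|^2=5.05\,s^2,\qquad d(A,Q_jA)\ge2.594\,s-3.7\ge2.52\,s .$$
Since $0.8\cdot2.52^2>5.05$, we may take $R_0=50$ in the construction of the $T_j$.

Choose $\gamma_{n,0}=0.9$, $u=I$ and $x_1=\operatorname{diag}(1,1,e^{200})$. Let $\beta_n=1/(5n+2)$, the anchoring sequence used in [1]. Then
$$x_n=\operatorname{diag}(1,1,e^{s_n}),\qquad s_1=200,\qquad s_{n+1}=1.01\cdot\frac{5n+1}{5n+2}\,s_n .$$
The multiplier exceeds $1$ for $n\ge20$ and tends to $1.01$. Every partial product of the first $19$ multipliers is at least $\exp\big(-\sum_{n\le19}\frac1{5n}\big)>0.49$. So $s_n>R_0$ for all $n$, and $d(x_n,I)=s_n$ grows exponentially, although the anchor $u=I$ is itself the unique solution.

In a Hilbert space, the same values of $\kappa$ and $\gamma_{n,0}$, with $f_1\equiv0$, give $\|w_n-q\|^2\le\|x_n-q\|^2-0.1\,r_n$ for every $q\in\mathcal F$. The iterates there are always bounded.
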